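\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\MCP}{\mathbb{H}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{A Simpler Correctness Proof for Constructing Minimum Cost Markov Chains and AIFV Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal Almost Instantaneous Fixed to Variable (AIFV) codes can be built by an iterative algorithm for the minimum cost Markov chain problem. In that problem each state is selected from a finite set of candidates, and every candidate moves to state $0$ with positive probability. Golin, Hosseini Dolatabadi and Zamani proved that the algorithm always halts with an optimal chain. The difficulty is that an iteration need not lower the cost.

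This paper gives a short, self-contained proof. Shifting a fixed amount of transition probability from state $0$ to each of the other states leaves every step of the algorithm unchanged, and after the shift every iteration but the last strictly lowers the cost. The same observation shows that the algorithm ends at a uniquely determined vertex of the Markov Chain Polytope.
\end{abstract}

\section{Introduction}

Throughout, $m\ge 2$ is an integer and $[m]=\{0,1,\ldots,m-1\}$.

A Huffman code compresses a memoryless source with one tree. An AIFV-$m$ code \cite{YTH,HYH} can do better by keeping $m$ trees and letting each codeword decide which tree is used next. The successive trees form a Markov chain whose steady-state cost is the average codeword length. Designing the best code is therefore an instance of the Minimum Cost Markov Chain (MCMC) problem, defined below.

An iterative algorithm for this problem was developed in \cite{YTH,YI,FIY18,FIY19} and given a geometric form in \cite{GP}. The main theorem of \cite[Theorem 1]{GHZ} says that it always terminates, that its output is optimal, and that its final point lies in the Markov Chain Polytope. The obstacle to proving termination is that changing a transient state does not change the cost. Two ways around this obstacle are known.

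The first is a two-level descent. \cite{GHZ} divides $\R^{m-1}$ into $m$ cones and proves a monotonicity lemma for each. It follows that the cost eventually becomes constant, and that the iterates then decrease coordinatewise. The algorithm is in fact Howard's policy iteration \cite{Howard} for an average-cost Markov decision process, and the textbook analysis of that method for unichain models \cite[Section 8.6]{Puterman} has the same two levels.

The second is to change the cost criterion. Ross \cite{Ross} reduced average-cost problems with a common reset state to discounted ones. \cite{FH} and, under a weaker hypothesis, \cite{AG} analyze policy iteration through such reductions. Termination then comes from the theory of order-preserving contractions, applied to a vector of discounted values.

This paper removes the obstacle instead. We observe that, in proving termination, \emph{all transition probabilities may be assumed positive} (Lemma~\ref{lem:tilt}). No state is then transient, and the cost itself decreases strictly. Termination and optimality both follow from the one-line identity \eqref{eq:avg}, with no cones, no ordering of vectors, no second level of descent and no discounted problem. This gives the full statement of \cite[Theorem 1]{GHZ}, with arbitrary tie-breaking. The same identity also gives the uniqueness and vertex results \cite[Theorem 2 and Corollary 2]{GHZ}.

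The averaging argument for chains without transient states is Howard's \cite{Howard}. The idea of taking probability away from the reset state is Ross's \cite{Ross}, and spreading probability uniformly to make a chain positive is familiar from PageRank \cite{BP}. The contribution here is to combine them into a transformation that stays within the MCMC problem and preserves every run of the algorithm. The only outside fact used is the standard one needed to define the problem: the chains below have unique stationary distributions. We do not address running times, or the separate binary search algorithm of \cite{GHZ}.

\subsection{The Minimum Cost Markov Chain Problem}

\begin{definition}\label{def:mcmc}
An \emph{instance} consists of a finite nonempty set $\St_k$ of \emph{type-$k$ states} for each $k\in[m]$. Every $S_k\in\St_k$ has a cost $\ell(S_k)\ge0$ and transition probabilities $q_j(S_k)\ge 0$, $j\in[m]$, satisfying
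\[
\sum_{j\in[m]}q_j(S_k)=1,\qquad q_0(S_k)>0 .
\]
A \emph{chain} is a tuple $\bS=(S_0,\ldots,S_{m-1})$ with each $S_k\in\St_k$.
\end{definition}

Since every state of $\bS$ can move to $S_0$, there is a unique probability vector $\pi(\bS)$ with
\begin{equation}\label{eq:stat}
\pi_j(\bS)=\sum_{k\in[m]}\pi_k(\bS)\,q_j(S_k)\qquad(j\in[m]).
\end{equation}
The MCMC problem asks for a chain minimizing
\[
\cost(\bS)=\sum_{k\in[m]}\pi_k(\bS)\,\ell(S_k).
\]
In AIFV coding, $\St_k$ consists of the trees allowed in position $k$, and $\ell(S_k)$ is the average codeword length of the tree $S_k$.

\subsection{The Markov Chain Polytope}

We use the geometric language of \cite{GP,GHZ}. For a vector $\x=(x_1,\ldots,x_{m-1})\in\R^{m-1}$ we always set $x_0=0$.

\begin{definition}
The \emph{hyperplane} of $S_k\in\St_k$ is the graph of
\[
f_k(\x,S_k)=\ell(S_k)+\sum_{j\in[m]}q_j(S_k)\,x_j-x_k .
\]
Set
\[
g_k(\x)=\min_{S_k\in\St_k}f_k(\x,S_k),\qquad h(\x)=\min_{k\in[m]} g_k(\x).
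\]
Write $\bS(\x)$ for any chain whose type-$k$ state attains $g_k(\x)$ for every $k$. The \emph{Markov Chain Polytope} is
\[
\MCP=\{(\x,y)\in\R^m : 0\le y\le h(\x)\}.
\]
\end{definition}

Average the $m$ hyperplanes of a chain $\bS$ with weights $\pi(\bS)$. By \eqref{eq:stat} the terms involving $\x$ cancel, so for every $\x$,
\begin{equation}\label{eq:avg}
\sum_{k\in[m]}\pi_k(\bS)\,f_k(\x,S_k)=\cost(\bS).
\end{equation}

The algorithm is well defined because of the following fact from \cite{GP}. We include a proof.

\begin{proposition}\label{prop:point}
The $m$ hyperplanes of a chain $\bS$ have exactly one common point $(\x,y)$, and $y=\cost(\bS)$.
\end{proposition}

\begin{proof}
Any common point has $y=\cost(\bS)$ by \eqref{eq:avg}. The conditions $y=f_k(\x,S_k)$ are $m$ linear equations in $m$ unknowns. It thus suffices to show that the homogeneous system, in which all $\ell(S_k)=0$, has only the zero solution. There \eqref{eq:avg} gives $y=0$, so $x_k=\sum_jq_j(S_k)x_j$ for all $k$. Choose $k$ with $|x_k|$ largest. Since $x_0=0$, we get $|x_k|\le(1-q_0(S_k))|x_k|$, and hence $\x=0$.
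\end{proof}

We call $(\x,y)$ the \emph{intersection point} of $\bS$ (the ``multi-typed intersection point'' of \cite{GHZ}), and we call $\x$ its \emph{projection}.

\section{The Iterative Algorithm}

The algorithm alternates between selecting a lowest hyperplane of each type and moving to the point where the selected hyperplanes meet. Ties may be broken in any way, even differently on two visits to the same point.

\begin{algorithm}[H]
\caption{The iterative algorithm, in the form of \cite{GHZ}}\label{alg}
\begin{algorithmic}[1]
\State $i\gets0$
\State $\p_0\gets$ projection of the intersection point of any chain
\Repeat
\State $i\gets i+1$
\State $\p_i\gets$ projection of the intersection point of $\bS(\p_{i-1})$
\Until{$\p_i=\p_{i-1}$}
\State \Return $\bS(\p_i)$
\end{algorithmic}
\end{algorithm}

A small example shows how the cost can stall. Let $m=2$ and let every state have $q_0=1$. Take one type-$0$ state, of cost $1$, and two type-$1$ states, of costs $3$ and $2$. The two chains have intersection points $(2,1)$ and $(1,1)$. Started at the first, the algorithm moves to the second, yet both chains have cost $1$.

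\section{Proof of Correctness of Algorithm \ref{alg}}

\begin{definition}\label{def:tilt}
Fix $\delta>0$ such that $(m-1)\delta<q_0(S_k)$ for all of the finitely many states $S_k$. The \emph{tilted instance} has the same states and state costs, with transition probabilities
\begin{align*}
\tilde q_0(S_k)&=q_0(S_k)-(m-1)\delta,\\
\tilde q_j(S_k)&=q_j(S_k)+\delta\qquad(j\ne0).
\end{align*}
\end{definition}

These numbers are positive and sum to $1$, so this is again an instance in the sense of Definition~\ref{def:mcmc}. We mark its quantities with a tilde. By \eqref{eq:stat}, each $\tilde\pi_j(\bS)$ is an average of positive numbers, and so is positive.

\begin{lemma}\label{lem:tilt}
Every run of Algorithm~\ref{alg} on the original instance is also a run on the tilted instance, with the same chains and the same points $\p_i$.
\end{lemma}

\begin{proof}
Because $x_0=0$,
\begin{equation}\label{eq:tilt}
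\tilde f_k(\x,S_k)=f_k(\x,S_k)+\delta(x_1+\cdots+x_{m-1}).
\end{equation}
The added term depends on neither $k$ nor $S_k$. It therefore does not affect which hyperplanes are lowest over $\x$, or whether the hyperplanes of a chain meet over $\x$. The algorithm uses nothing else.
\end{proof}

In the example, tilting moves the two intersection points to $(2,1+2\delta)$ and $(1,1+\delta)$. The same step now lowers the cost.

\begin{theorem}\label{thm:main}
On every instance satisfying Definition~\ref{def:mcmc}, from any initial chain and with any tie-breaking, Algorithm~\ref{alg} terminates. The chain it returns has minimum cost, and the intersection point of that chain lies in $\MCP$.
\end{theorem}

\begin{proof}
\emph{Termination.} By Lemma~\ref{lem:tilt} we may assume, for this part, that every chain has a positive stationary distribution. Let $\bS$ be the current chain, $(\p,y)$ its intersection point, and $\bS'=\bS(\p)$ the next chain. By the choice of $\bS'$,
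\[
f_k(\p,S'_k)\le f_k(\p,S_k)=y\qquad(k\in[m]).
\]
If equality holds for every $k$, then $(\p,y)$ is also the intersection point of $\bS'$, and the algorithm stops. Otherwise, averaging with the positive weights $\pi(\bS')$ and using \eqref{eq:avg} gives
\[
\cost(\bS')<y=\cost(\bS).
\]
There are finitely many chains, so this cannot go on forever.

\emph{Optimality.} Now work in the original instance, and let $\p=\p_i=\p_{i-1}$ be the final iterate. The chain selected in the last iteration attains every $g_k(\p)$, and its hyperplanes meet at a point $(\p,y)$. Hence
\begin{equation}\label{eq:equal}
g_0(\p)=\cdots=g_{m-1}(\p)=y .
\end{equation}
So, however ties are broken, the returned chain $\bS(\p)$ has intersection point $(\p,y)$ and cost $y$. Costs are nonnegative and $y=h(\p)$, so $(\p,y)\in\MCP$. Finally, by \eqref{eq:avg} and \eqref{eq:equal}, every chain $\bT$ satisfies
\[
\cost(\bT)=\sum_{k\in[m]}\pi_k(\bT)\,f_k(\p,T_k)\ge y. \qedhere
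\]
\end{proof}

Tilting also identifies the point at which the algorithm ends. With $\delta$ as in Definition~\ref{def:tilt}, let
\[
\Phi(\x,y)=y+\delta(x_1+\cdots+x_{m-1}).
\]

\begin{theorem}\label{thm:unique}
Exactly one intersection point lies in $\MCP$. It is the unique maximizer of the linear function $\Phi$ on $\MCP$, and is therefore a vertex of $\MCP$.
\end{theorem}

\begin{proof}
Let $\bS$ be any chain whose intersection point $Q$ lies in $\MCP$; one exists by Theorem~\ref{thm:main}. Every $(\x,y)\in\MCP$ satisfies $y\le f_k(\x,S_k)$ for all $k$. By \eqref{eq:tilt}, these inequalities say that $\Phi(\x,y)\le\tilde f_k(\x,S_k)$. Averaging with the positive weights $\tilde\pi(\bS)$ gives
\[
\Phi(\x,y)\le\widetilde{\cost}(\bS),
\]
with equality exactly when all $m$ inequalities are tight, that is, when $(\x,y)=Q$. So $Q$ is the unique maximizer of $\Phi$ on $\MCP$. Since $\Phi$ does not depend on $\bS$, neither does $Q$.
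\end{proof}

\begin{corollary}
The functions $g_0,\ldots,g_{m-1}$ all agree at exactly one point $\x^*\in\R^{m-1}$, and every choice of $\bS(\x^*)$ has minimum cost.
\end{corollary}

\begin{proof}
Existence and optimality were shown in \eqref{eq:equal} and the lines after it. If all the $g_k(\x)$ equal $y$, then $(\x,y)$ is the intersection point of $\bS(\x)$, and $h(\x)=y=\cost(\bS(\x))\ge0$. Thus $(\x,y)\in\MCP$, and Theorem~\ref{thm:unique} determines it.
\end{proof}

We close by making the connection with \cite{Ross} precise; it is not needed above. Suppose that $m\delta<q_0(S_k)$ for all states. Ross's reduction subtracts $m\delta$ from each $q_0(S_k)$ and treats the missing probability as discounting. The tilt instead hands that probability back, in equal shares, to the $m$ types. In Ross's model a chain with intersection point $(\x,y)$ has discounted values $v_k=x_k+y/(m\delta)$, so $\Phi(\x,y)=\delta\sum_kv_k$. The decrease of $\Phi$ can therefore also be deduced from the coordinatewise decrease of these values in the discounted theory. Viewing $\Phi$ as the ordinary cost of a positive chain is what lets \eqref{eq:avg} replace that theory.

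\begin{thebibliography}{13}

\bibitem{AG}
M.~Akian and S.~Gaubert. Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953, 2013.

\bibitem{BP}
S.~Brin and L.~Page. The anatomy of a large-scale hypertextual Web search engine. \emph{Computer Networks and ISDN Systems}, 30:107--117, 1998.

\bibitem{FH}
E.~A. Feinberg and J.~Huang. Strong polynomiality of policy iterations for average-cost MDPs modeling replacement and maintenance problems. \emph{Operations Research Letters}, 41(3):249--251, 2013.

\bibitem{FIY18}
R.~Fujita, K.-I. Iwata, and H.~Yamamoto. An optimality proof of the iterative algorithm for AIFV-$m$ codes. In \emph{Proc. IEEE ISIT}, pages 2187--2191, 2018.

\bibitem{FIY19}
R.~Fujita, K.-I. Iwata, and H.~Yamamoto. An iterative algorithm to optimize the average performance of Markov chains with finite states. In \emph{Proc. IEEE ISIT}, pages 1902--1906, 2019.

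\bibitem{GHZ}
M.~J. Golin, R.~Hosseini Dolatabadi, and A.~Zamani. Better algorithms for constructing minimum cost Markov chains and AIFV codes. arXiv:2405.06831, 2024.

\bibitem{GP}
M.~J. Golin and A.~J.~L. Patupat. The Markov-chain polytope with applications. arXiv:2401.11622, 2024.

\bibitem{Howard}
R.~A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem{HYH}
W.~Hu, H.~Yamamoto, and J.~Honda. Worst-case redundancy of optimal binary AIFV codes and their extended codes. \emph{IEEE Transactions on Information Theory}, 63(8):5074--5086, 2017.

\bibitem{Puterman}
M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{Ross}
S.~M. Ross. Non-discounted denumerable Markovian decision models. \emph{Annals of Mathematical Statistics}, 39(2):412--423, 1968.

\bibitem{YI}
H.~Yamamoto and K.-I. Iwata. An iterative algorithm to construct optimal binary AIFV-$m$ codes. In \emph{Proc. IEEE ITW}, pages 519--523, 2017.

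\bibitem{YTH}
H.~Yamamoto, M.~Tsuchihashi, and J.~Honda. Almost instantaneous fixed-to-variable length codes. \emph{IEEE Transactions on Information Theory}, 61(12):6432--6443, 2015.

\end{thebibliography}

\end{document}
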